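# Sharp Distributional Robustness Bounds for Steady-State Rare Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rényi divergences provide robustness bounds for rare events. For stochastic processes one prescribes the Rényi divergence per unit time, and the resulting bounds deteriorate exponentially with the time horizon. In this paper we determine what such an ambiguity set implies for rare events in the steady state of a Markov chain on a general state space. If an event has stationary probability $\epsilon$ under the baseline model, then its worst-case stationary probability is $\epsilon^{\theta_*/m+o(1)}$. Here $\theta_*$ is the exponent of the static theory, and $m$ is the largest number of disjoint sets in which the baseline chain can be confined within the relative-entropy budget. The exponent is therefore a step function of the budget. We prove the upper bound for all uniformly integrable baselines. The matching lower bound holds for every rare event when the baseline is compact, mixing and nonatomic and the budget is not one of the jump points. We also show that detailed balance of the alternative models removes the factor $m$. Applications are given to serially dependent failure data and to diffusions.

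## 1. Introduction

Many risk-sensitive quantities of interest (QoIs) are expectations in a steady state. Examples are overflow probabilities, long-run failure rates and the weights of rare conformations. Model uncertainty, on the other hand, usually concerns the dynamics. Robustness bounds for rare events in terms of Rényi divergences were obtained in [2, 3], and Birrell, Dupuis, Katsoulakis, Rey-Bellet and Wang [1] developed them into a method for designing stress tests. For processes, the corresponding ambiguity sets constrain the Rényi divergence rate [2, 4, 5]. Here we solve the resulting uncertainty quantification (UQ) problem for steady states of Markov chains, on the logarithmic scale.

### 1.1. Steady-State QoIs, Divergence Rates, and Robust UQ

Let $\Lambda:[0,\infty)\to[0,\infty]$ vanish at $0$ and be finite near $0$. The starting point is the following static bound.

**Proposition 1.1** ([1, 2]). *Let $Q\ll P$ be probability measures with $\log E_Q[(dQ/dP)^\lambda]\le\Lambda(\lambda)<\infty$ for some $\lambda>0$. Then, for measurable $\tau\geq0$,*
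$$\log E_Q[\tau]\le \frac1c\log E_P[\tau^c]+\frac{\Lambda(\lambda)}{1+\lambda},\qquad c=\frac{1+\lambda}{\lambda}.\tag{1}$$

Two features of $\Lambda$ will matter:
$$\theta_*=\frac{\lambda_*}{1+\lambda_*},\ \text{ where }\lambda_*=\sup\{\lambda:\Lambda(\lambda)<\infty\},\qquad\text{and}\qquad \eta=\inf_{\lambda>0}\frac{\Lambda(\lambda)}{\lambda}.\tag{2}$$
We set $\theta_*=1$ if $\lambda_*=\infty$. The number $\theta_*$ measures the tail perturbation that is allowed: (1) gives $Q(A)\le C\,P(A)^\theta$ for each $\theta<\theta_*$. For convex $\Lambda$, the number $\eta=\Lambda'(0)$ is the relative-entropy budget used in [1] to calibrate a stress test.

Now let $P$ and $Q$ be Markov kernels with stationary laws $\pi$ and $\pi_Q$, and suppose that $\Lambda$ bounds their divergence per time step. Our goal is:
$$\textbf{Bound}\quad \log E_{\pi_Q}[\tau]\quad\text{uniformly over all such } Q.\tag{3}$$
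On paths of length $n$, (1) contains a term proportional to $n$, so it says nothing as $n\to\infty$. The relative-entropy bounds of [7, 8] do survive this limit. However, they also cover non-Markov alternatives, and for that reason they cannot in general bound $\pi_Q(A)$ by less than order $1/\log(1/\pi(A))$; see Remark 3.3. Entrywise perturbation theory [9, 10] gives relative error bounds for finite chains, under entrywise hypotheses that a divergence rate does not supply.

One might expect the exponent $\theta_*$ to carry over to (3). A three-state example shows that it does not. Let $P$ draw independent samples from $\pi=(\frac{1-\epsilon}2,\frac{1-\epsilon}2,\epsilon)$, and let
$$Q=\begin{pmatrix}1-q&q&0\\0&1-q&q\\1&0&0\end{pmatrix},\qquad \pi_Q=\frac{(1,1,q)}{2+q}.\tag{4}$$
The $\lambda$'th moment of the path likelihood ratio grows like $z^n$, where $z$ is the Perron root of $(Q_{xy}^{1+\lambda}\pi_y^{-\lambda})$ [6]. It solves
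$$z\big(z-2^\lambda+o(1)\big)^2=(4^\lambda+o(1))\,q^{2(1+\lambda)}\epsilon^{-\lambda}.$$
With $\theta=\lambda/(1+\lambda)$, we get $z\to2^\lambda$ whenever $q=o(\epsilon^{\theta/2})$. A bounded divergence rate is thus compatible with *halving* the exponent. The chain accumulates mass in two wells and circulates slowly between them. We will prove that this mechanism, with as many wells as the budget permits, is exactly the worst case.

### 1.2. Outline of Our Results

1. Our main result is Theorem 3.1. It identifies the worst-case exponent in (3) as $\theta_*/m$, where the integer $m$ is determined by $\eta$ and a spectral partition problem for $P$. Corollary 3.2 gives the critical moment that a QoI must have in order to be robust. The upper bound is proven in Section 4 and its tightness in Section 5.
2. Section 6 examines the hypotheses. Reversible alternatives retain the exponent $\theta_*$, with an explicit dimension-free bound if $P$ is hypercontractive (Theorem 6.1). For reversible baselines, uniform integrability is necessary for robustness at all budgets (Proposition 6.2).
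3. Section 7 treats the battery model of [1] under serial dependence, and reversible diffusions.

Two questions are left open. We do not determine the exponent at the discrete set of budgets where it jumps, and in continuous time we prove only the upper bound.

## 2. Ambiguity Sets Based on Rényi Divergence Rates

### 2.1. Background on Markov Operators

Let $P$ be a Markov kernel on a standard Borel space $S$, with invariant probability measure $\pi$. We write $\|\cdot\|_p$ for the norm of $L^p(\pi)$. The inner product, operator norm and spectral radius on $L^2(\pi)$ are $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $r(\cdot)$. Bounded functions also denote multiplication operators, and $\Pi\phi=\int\phi\,d\pi$. We use the following standard facts [15, 16, 17].

- **(F1)** A compact positive operator with positive spectral radius has a nonnegative eigenfunction for that radius, and so does its adjoint (Krein–Rutman).
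- **(F2)** The spectral radius is norm continuous on compact operators and monotone on positive operators. The products $XY$ and $YX$ have the same nonzero spectrum.
- **(F3)** If an operator is bounded on $L^1$ and $L^\infty$ and compact on $L^2$, then its generalized eigenfunctions with nonzero eigenvalue lie in every $L^p$, $p<\infty$ [15, Section 4.2].
- **(F4)** If $M$ is bounded on $L^2$ and $g\in L^2$, then $\limsup_n n^{-1}\log|M^ng|\le\log r(M)$ a.e. (Borel–Cantelli).

**Definition 2.1** (cf. [11, 12]). $P$ is *uniformly integrable* if
$$\omega(s)\equiv\sup\{\|1_EP\|:\pi(E)\le s\}\to0\quad\text{as }s\to0.$$

Compact operators have this property. By Hölder's inequality and interpolation, so do kernels that are bounded from $L^p$ to $L^{p'}$ for some $1<p<p'$.

**Lemma 2.2.** *Let $P$ be uniformly integrable.*

1. *For $1<p<\infty$ we have $\|P1_E\|_{p\to p}\to0$ as $\pi(E)\to0$.*
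2. *For each $M>0$ there is an $n_0$ such that $\pi(P^n1_A>e^n\epsilon)\le\epsilon^{-2}e^{-Mn}$ whenever $n\ge n_0$ and $\pi(A)\le\epsilon$.*

**Proof.** For $\phi\ge0$, the set $\{P\phi>K\|\phi\|_1\}$ has measure at most $1/K$. Hence $\|P\phi\|_2\le K\|\phi\|_1+\omega(1/K)\|\phi\|_2$, and so $\|P1_E\|\le K\pi(E)^{1/2}+\omega(1/K)$. The Riesz–Thorin theorem gives part 1.

For part 2, let $\phi_0=1_A$ and $\phi_{k+1}=1_{\{P\phi_k>K\epsilon\}}P\phi_k$. Then $\|\phi_k\|_1\le\epsilon$, so $\|\phi_n\|_2\le\omega(1/K)^n$. Also $P^n1_A\le nK\epsilon+\phi_n$. Take $K$ large and apply Chebyshev's inequality to $\{\phi_n>\epsilon\}$. ∎

### 2.2. Ambiguity Sets and Escape Rates

Let $\mathbb P_x,\mathbb Q_x$ be the laws of the chains started from $x$, with expectations $E^P_x,E^Q_x$. The stationary path laws are $\mathbb P,\mathbb Q$. The likelihood ratio of the first $n$ steps is
$$L_n=\prod_{k=0}^{n-1}\frac{dQ(X_k,\cdot)}{dP(X_k,\cdot)}(X_{k+1}).$$

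**Definition 2.3.** The ambiguity set $\mathcal M^\Lambda(P)$ consists of the Markov kernels $Q$, each taken with an invariant probability measure $\pi_Q\ll\pi$, such that $Q(x,\cdot)\ll P(x,\cdot)$ for $\pi_Q$-a.e. $x$ and, for each $\lambda>0$,
$$\limsup_{n\to\infty}\frac1n\log E_x^Q[L_n^\lambda]\le\Lambda(\lambda)\qquad\text{for }\pi_Q\text{-a.e. }x.\tag{5}$$
The worst-case stationary probability of $A$ is $\mathcal W(A)=\sup\{\pi_Q(A):Q\in\mathcal M^\Lambda(P)\}$.

In the normalization of [1, 4], the left side of (5) is $\lambda(1+\lambda)$ times the Rényi divergence rate of order $1+\lambda$.

**Remark 2.4.** One could instead constrain the divergence rate of $\mathbb Q$ with respect to $\mathbb P$. By Borel–Cantelli this gives a smaller set. The models constructed in Appendix B belong to that smaller set, so Theorem 3.1 holds under either convention.

**Definition 2.5.** The *escape rate* of a measurable set $B$ is $\gamma(B)=-\log r(1_BP1_B)$. The *partition thresholds* of $P$ are
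$$\gamma_k=\inf\Big\{\max_{i\le k}\gamma(B_i):B_1,\dots,B_k\text{ pairwise disjoint}\Big\}.\tag{6}$$

These are discrete-time versions of the spectral minimal partition energies of [13] and of the Dirichlet connectivity spectrum used in [14]. We have $0=\gamma_1\le\gamma_2\le\cdots$. One of any $k$ disjoint sets has measure at most $1/k$, so $\gamma_k\ge-\log\omega(1/k)$. Thus $\gamma_k\to\infty$ if $P$ is uniformly integrable.

## 3. Uncertainty Quantification for Steady-State Rare Events

**Theorem 3.1 (Worst-Case Steady-State Exponent).** *Let $m\ge1$ be an integer, and let $\theta_*,\eta$ be as in (2).*

1. *Suppose that $P$ is uniformly integrable and $\eta<\gamma_{m+1}$. For each $0<\kappa<\theta_*/m$ there is a $C<\infty$ such that*
$$\mathcal W(A)\le C\,\pi(A)^\kappa\quad\text{for all measurable }A.$$
*The constant depends on $P$ only through $\omega$ and $\gamma_{m+1}$.*
2. *Suppose that $P$ is compact on $L^2(\pi)$, $\|P^n-\Pi\|\to0$, $\pi$ is nonatomic, and $\eta>\gamma_m$. For each $\kappa>\theta_*/m$ there is an $\epsilon_0>0$ such that*
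$$\mathcal W(A)\ge\pi(A)^\kappa\quad\text{for all measurable }A\text{ with }\pi(A)\le\epsilon_0.$$

*In particular, if $P$ is as in part 2 and $\gamma_m<\eta<\gamma_{m+1}$, then*
$$\frac{\log\mathcal W(A)}{\log\pi(A)}\longrightarrow\frac{\theta_*}{m}\qquad\text{uniformly as }\pi(A)\downarrow0.\tag{7}$$

Neither $P$ nor $Q$ is assumed reversible, and no mixing condition is placed on $Q$. In large deviations terms, (7) says that a baseline decay rate $I$ for a sequence of stationary probabilities becomes the worst-case rate $\theta_*I/m$.

**Corollary 3.2.** *In the setting of (7), let $\tau\geq0$ be measurable. If $c>m/\theta_*$, then $\sup_QE_{\pi_Q}[\tau]\le C_c\|\tau\|_c$. If $E_\pi[\tau^c]=\infty$ for some $0<c<m/\theta_*$, then $\sup_QE_{\pi_Q}[\tau]=\infty$.*

**Proof.** If $\|\tau\|_c=1$, part 1 gives $\pi_Q(\tau>u)\le Cu^{-c\kappa}$, and we may take $c\kappa>1$. Conversely, suppose the supremum is $K<\infty$. Then $\pi(\tau>u)\le\mathcal W(\{\tau>u\})\le K/u$. By part 2, $\pi(\tau>u)\le(K/u)^{1/\kappa}$ for every $\kappa>\theta_*/m$ and all large $u$. ∎

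**Remark 3.3.** The Markov property of the alternatives is essential. Let $P=\Pi$, $\pi(A)=\epsilon$, $\eta>0$ and $k=\lceil\eta^{-1}\log(1/\epsilon)\rceil$. Condition every $k$'th sample, with a uniformly random phase, to lie in $A$. This stationary process has likelihood ratio at most $\epsilon^{-\lceil n/k\rceil}$ on $n$ samples, so it meets every rate constraint. It gives $A$ probability at least $1/k$.

## 4. Robustness Bounds from a Divergence Potential

### 4.1. The Potential

Assume that $P$ is uniformly integrable. Fix $\lambda>0$ with $\Lambda(\lambda)<\infty$, fix $D>\Lambda(\lambda)/\lambda$, and put $\bar\theta=\lambda/(1+\lambda)$. Given $Q\in\mathcal M^\Lambda(P)$, choose a $Q$-absorbing set $S_0$ with $\pi_Q(S_0)=1$ on which the conditions of Definition 2.3 hold pointwise, for the at most two values of $\lambda$ that we use.

**Lemma 4.1.** *There is a measurable $v:S\to[0,\infty)$ with the following property, where $v_k=v(X_k)$. For all $x\in S_0$, $0<\theta\le\bar\theta$ and $\Phi=\Phi(X_0,\dots,X_n)\ge0$,*
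$$E^Q_x\big[e^{\theta(v_n-v_0)}\Phi^\theta\big]\le e^{n\theta D}\big(E_x^P[\Phi]\big)^\theta.\tag{8}$$

**Proof.** On $S_0$ define $v$ by $e^{\lambda v(x)}=\sum_{n\ge0}e^{-n\lambda D}E_x^Q[L_n^\lambda]$, which is finite by (5). Put $v=0$ elsewhere. The Markov property gives $E^Q_x[(L_1e^{v_1-v_0})^\lambda]\le e^{\lambda D}$. By iteration and Jensen's inequality,
$$E_x^Q[(L_ne^{v_n-v_0})^{\lambda'}]\le e^{n\lambda'D},\qquad \lambda'=\theta/(1-\theta)\le\lambda.$$
Write the integrand in (8) as $(L_ne^{v_n-v_0})^\theta(\Phi/L_n)^\theta$. Apply Hölder's inequality and $E^Q_x[\Phi/L_n]\le E_x^P[\Phi]$. ∎

Inequality (8) is Proposition 1.1 with a correction term. The difficulty is that $v$ depends on $Q$ and its oscillation is not bounded over the ambiguity set. Informally, raising $v$ is improbable, while a drop in $v$ can pay for a visit to a rare set. We will show that the chain can linger near at most $m$ levels of $v$.

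We first need a bound that is not uniform in $Q$. Its proof adapts a known argument for invariant densities of uniformly integrable operators [11, 12].

**Lemma 4.2.** *For $c>1/\bar\theta$, the quantity $N_c\equiv\sup\{E_{\pi_Q}[\phi]:\phi\ge0,\ \|\phi\|_c\le1\}$ is finite.*

**Proof.** Let $\mu_0$ be the restriction of $\pi_Q$ to $\{e^{\bar\theta v}d\pi_Q/d\pi\le k\}$. Put $\mu_n=\mu_0Q^n\le\pi_Q$, $g_n=e^{\bar\theta v}d\mu_n/d\pi$ and $E_n=\{g_n>K^2\}$. Then $\pi(E_n)\le\pi(e^{\bar\theta v}>K)+1/K$. Let $p=c\bar\theta>1$. By Lemma 2.2 we can choose $K$, independently of $n$ and $k$, so that $e^{D}\|P1_{E_n}\|_{p\to p}^{\bar\theta}\le1/2$.

Let $c^*=c/(c-1)$. For $\phi\ge0$ with $\|\phi\|_c\le1$, (8) gives
$$\int g_{n+1}\phi\,d\pi\le K^2+e^D\int g_n\big(P(1_{E_{n+1}}\phi^{1/\bar\theta})\big)^{\bar\theta}d\pi\le K^2+\tfrac12\|g_n\|_{c^*}.$$
Since $g_0$ is bounded, $\limsup_n\|g_n\|_{c^*}\le2K^2$. For bounded $\phi\geq0$, using $v\ge0$, we obtain
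$$E_{\pi_Q}[\phi]\le2K^2\|\phi\|_c+(1-\mu_0(S))\sup\phi.$$
Let $k\to\infty$, and then use monotone convergence. ∎

The next lemma turns an almost-everywhere decay rate into a uniform finite-time estimate. It is proven in Appendix A.

**Lemma 4.3.** *Let $\theta,\rho\in(0,1)$, $C_0\ge1$ and $M>0$. There is an $n_0$, depending only on these numbers and on $\omega$, for which the following holds. If a nonnegative kernel $T$ satisfies*
$$T(\phi^\theta)\le C_0(P\phi)^\theta\ \text{ pointwise for all }\phi\ge0,\qquad\sum_{k\geq0}\rho^{-k}T^k1<\infty\ \ \pi\text{-a.e.},$$
*then $\pi(T^n1>1/8)\le e^{-Mn}$ for all $n\ge n_0$.*

### 4.2. Proof of Theorem 3.1, Part 1

Choose $\lambda$ and $\theta$ with $m\kappa<\theta<\bar\theta$, and let $D$ and $v$ be as above. Also choose $\lambda_1$ and $D_1$ with
$$\Lambda(\lambda_1)/\lambda_1<D_1<\gamma_{m+1}.$$
Define $b(\epsilon)=\sup\{\pi_Q(A):\pi(A)\le\epsilon\}$. Fix $A$ with $\pi(A)\le\epsilon$ and set
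$$\ell=\log(1/\epsilon),\qquad n=\lceil\delta\ell\rceil,\qquad \zeta=\min\{\theta,\bar\theta-\theta\},\qquad w=(D+1)n/\zeta.$$
The number $\delta>0$ is chosen in Step 5. We always assume $\epsilon\le\epsilon_0$, where $\epsilon_0$ may depend on $\delta$ but not on $Q$ or $A$.

**Step 1: There are at most $m$ wells.** For $j\in\mathbb Z$ let $I_j=[jw,(j+2)w)$ and $B_j=\{v\in I_j\}$. Call $j$ *heavy* if $\gamma(B_j)<D_1$, and *light* otherwise. Let $H$ be the union of the heavy intervals. By (6), a maximal disjoint family of heavy intervals has at most $m$ members, and every heavy interval meets one of them. Therefore
$$H\text{ is covered by }m\text{ intervals of length }4w.\tag{9}$$

**Step 2: The potential decreases outside the wells.** For $i=0,1$ define
$$T_i(x,dy)=1_{S_0}(x)\,e^{\theta(v(y)-v(x))}\sum_{j\text{ light},\ j\equiv i\ (\mathrm{mod}\ 2)}1_{B_j}(x)1_{B_j}(y)\,Q(x,dy).$$
The sets in each sum are disjoint. By (8), the first hypothesis of Lemma 4.3 holds with $C_0=e^D$.

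To check the second, let $\theta_1=\lambda_1/(1+\lambda_1)$, and let $x\in B_j\cap S_0$ for an index $j$ in the sum. By Hölder's inequality,
$$T_i^k1(x)\le e^{2w}\,\mathbb Q_x(X_1,\dots,X_k\in B_j)\le e^{2w}\,E_x^Q[L_k^{\lambda_1}]^{1-\theta_1}\big((1_{B_j}P1_{B_j})^k1(x)\big)^{\theta_1}.$$
By (5) and (F4), the exponential growth rate in $k$ is a.e. at most $\theta_1(\Lambda(\lambda_1)/\lambda_1-D_1)<0$. Hence Lemma 4.3 applies with a $\rho$ that does not depend on $Q$ or $\epsilon$. Using it and Lemma 2.2 with $M=5/\delta$, we find that
$$N\equiv\{T_0^n1>1/8\}\cup\{T_1^n1>1/8\}\cup\{P^n1_A>e^n\epsilon\}\quad\text{satisfies}\quad\pi(N)\le\epsilon^2.\tag{10}$$

Let $Y=N\cup\{v\in H\}$. We claim that
$$E_x^Q[e^{\theta(v_n-v_0)}]\le1/2\qquad\text{for }x\in S_0\setminus Y.\tag{11}$$
If $\{v_0,\dots,v_n\}$ has diameter at most $w$, it lies in some $I_j$, and $j$ is light because $v_0\notin H$. Such paths contribute at most $T_0^n1(x)+T_1^n1(x)\le1/4$. The remaining paths contribute at most
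$$e^{-\zeta w}\sum_{0\le i<k\le n}\ \sum_\pm E_x^Q\big[e^{\theta(v_n-v_0)\pm\zeta(v_k-v_i)}\big]\le2n^2e^{nD-\zeta w}=2n^2e^{-n}\le1/4.$$
Here we used the Markov property, (8) with $\Phi=1$, and $\theta\pm\zeta\in[0,\bar\theta]$. This proves (11).

**Step 3: There is little mass far above the wells.** For $a\in\mathbb R$ let
$$V_a=e^{\theta(\min\{v,a\}-a)},\qquad U(a)=\int_{\{v<a\}}V_a\,d\pi_Q.$$
The function $V_a$ is bounded, so stationarity gives $\int(Q^nV_a-V_a)\,d\pi_Q=0$. The integrand is nonpositive on $\{v\ge a\}$. By (11) it is at most $-V_a/2$ on $\{v<a\}\setminus Y$, and by (8) it is at most $(e^{nD}-1)V_a$ on $\{v<a\}\cap Y$. Therefore
$$U(a)\le2e^{nD}\int_{Y\cap\{v<a\}}e^{\theta(v-a)}d\pi_Q.$$
Let $G=\mathbb R\setminus(H+[0,\ell/m])$. If $v(x)\in H$, $a\in G$ and $a>v(x)$, then $a>v(x)+\ell/m$. Fubini's theorem now gives
$$\int_GU(a)\,da\le\frac{2e^{nD}}\theta\big(\epsilon^{\theta/m}+\pi_Q(N)\big).\tag{12}$$

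**Step 4: Balance of upward and downward crossings.** Put $\ell'=\ell+4mw+1$. By (9), $\mathbb R\setminus G$ has Lebesgue measure at most $\ell'-1$. Thus $G\cap(v_n,v_n+\ell']$ always has measure at least $1$, and
$$\pi_Q(A)\le\pi_Q(N)+\int_G\mathbb Q\big(X_0\notin N,\ X_n\in A,\ a-\ell'\le v_n<a\big)\,da.\tag{13}$$
We split this event according to the position of $v_0$. Since $v_0$ and $v_n$ have the same law, the part with $v_0\ge a$ has probability at most
$$\mathbb Q(v_n<a\le v_0)=\mathbb Q(v_0<a\le v_n)\le E_{\mathbb Q}\big[1_{v_0<a}e^{\theta(v_n-a)}\big]\le e^{nD}U(a).$$
By (8) with $\Phi=1_A(X_n)$ and the definition of $N$, the part with $v_0<a$ has probability at most
$$E_{\mathbb Q}\big[1_{v_0<a,\,X_0\notin N}\,e^{\theta(v_n-a+\ell')}1_A(X_n)\big]\le e^{\theta\ell'+nD}(e^n\epsilon)^\theta U(a)\le e^{4mw+1+nD+n}U(a).$$
Combining these bounds with (10), (12) and (13), we obtain
$$b(\epsilon)\le e^{C_1n}\big(\epsilon^{\theta/m}+b(\epsilon^2)\big),\tag{14}$$
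where $C_1$ depends only on $D,\theta,\bar\theta$ and $m$.

**Step 5: Closing the recursion.** Choose $\delta$ with $2C_1\delta\le\min\{\theta/m-\kappa,\kappa/2\}$. Decrease $\epsilon_0$ so that $n\le2\delta\ell$ and $\epsilon_0^{\kappa/2}\le1/2$. Then (14) becomes
$$b(\epsilon)\le\epsilon^\kappa+\epsilon^{-\kappa/2}b(\epsilon^2),\qquad\epsilon\le\epsilon_0.$$
The number $\Sigma=\sup_{\epsilon\le\epsilon_0}\epsilon^{-\kappa}b(\epsilon)$ is finite by Lemma 4.2, and it satisfies $\Sigma\le1+\Sigma/2$. Hence $\Sigma\le2$ for every $Q$. This proves part 1 with $C=\max\{2,\epsilon_0^{-\kappa}\}$. ∎

## 5. Tightness of the Bound

We now construct the analogue of (4) for a general baseline and an arbitrary rare event. The underlying effect is classical [17]: a corner perturbation of size $x$ moves the eigenvalue of an $m\times m$ Jordan block by $x^{1/m}$. Throughout this section, $P$ satisfies the hypotheses of part 2.

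### 5.1. Constructing Members of the Ambiguity Set

Let $a=(a_{ij})$ be a nonnegative $J\times J$ matrix, and let $\chi_1,\dots,\chi_J\ge0$ be simple functions with $\sum_j\chi_j\le1$. One can think of $\chi_j(x)$ as the probability that the state $x$ carries the label $j$. Let $\varrho(a,\chi)$ be the spectral radius of the operator
$$(\mathbf M\phi)_i=\sum_ja_{ij}P(\chi_j\phi_j)\quad\text{on }L^2(\pi)^J.$$
Write $a^{(\alpha)}=(a_{ij}^\alpha)$. The following lemma, proven in Appendix B, reduces the construction to three spectral estimates.

**Lemma 5.1.** *Suppose $\chi_{j_0}$ vanishes outside $A$. Let $a'$ be obtained from $a$ by multiplying column $j_0$ by $e^{-\xi}$, where $\xi>0$. Suppose that $z_1>z_0\ge1$ and:*

1. *$\varrho(a,\chi)>z_1$;*
2. *$\varrho(a',\chi)<z_0$;*
3. *either $\max_{i,j}a_{ij}\le e^\eta$, or else $\lambda_*<\infty$ and $\varrho(a^{(1+\lambda_*)},\chi)<e^{\eta\lambda_*}$.*

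*Then $\mathcal W(A)\ge\xi^{-1}\log(z_1/z_0)$.*

We also need the fact that a visit to a rare set is forgotten quickly.

**Lemma 5.2.** *Fix $\sigma>0$. Let $\pi(A)=\epsilon$ and $n=\lceil\sigma\log(1/\epsilon)\rceil$. Then $\|\epsilon^{-1}P^n1_AP^n-\Pi\|\to0$ as $\epsilon\to0$, uniformly in $A$.*

**Proof.** Let $K=P-\Pi$, and choose $\rho$ with $r(K)<\rho<1$. Let $E$ be the finite-rank Riesz projection for the eigenvalues of $K$ of modulus at least $e^{-1/\sigma}$. Then $\|K^n(I-E)\|\le Ce^{-n/\sigma}\le C\epsilon$. By (F3) and Hölder's inequality, $\|1_AK^nE\|\le C_p\rho^n\epsilon^{1/2-1/p}$ for each $2<p<\infty$. Taking $1/p<\sigma\log(1/\rho)$ gives
$$\|1_A(P^n-\Pi)\|=o(\epsilon^{1/2}).$$
The same argument applies to the adjoint of $P$. The claim follows from $\|1_A\Pi\|=\epsilon^{1/2}$ and $\Pi1_A\Pi=\epsilon\Pi$. ∎

### 5.2. Proof of Theorem 3.1, Part 2

Let $\pi(A)=\epsilon>0$ be small and $\ell=\log(1/\epsilon)$. All constants and limits below are uniform in $A$.

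**Step 1: A cycle of labels.** Choose disjoint sets $B_1,\dots,B_m$ with $\gamma(B_i)<\eta$, and let $J=2m+4$. Fix $\delta\in(0,1/J)$ so small that
$$\beta_i\equiv\frac{e^{\gamma(B_i)}}{1-J\delta}<e^\eta,\qquad i=1,\dots,m.$$
Define
$$G=\sum_{k\ge1}\delta^kP^{k+1},\qquad F=\{G1_A\le\ell\epsilon\},\qquad F'=\{G^*1_A\le\ell\epsilon\}.$$
We have $G1\le1$ and $G^*1\le1$, so $\pi(F),\pi(F')\ge1-1/\ell$. The operator $1_FG1_AG1_{F'}$ has norm at most $\ell\epsilon$ on both $L^\infty$ and $L^1$. Hence
$$\|1_FG1_AG1_{F'}\|\le\ell\epsilon.\tag{15}$$

Assign to the labels $1,\dots,J$, in this order, the sets
$$B_1,\ S,\ B_2,\ S,\ \dots,\ S,\ B_m,\ F,\ S,\ A,\ S,\ F'.$$
Let $j_0=J-2$ be the label of $A$. Define $\chi_j$ and the diagonal of $a$ as follows.

| Set | $\chi_j$ | $a_{jj}$ |
|---|---|---|
| $B_i$ | $(1-J\delta)1_{B_i}$ | $\beta_i$ |
| $S$ | $\delta$ | $1$ |
| $F$, $A$, $F'$ | $\delta1_F$, $\delta1_A$, $\delta1_{F'}$ | $0$ |

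With indices modulo $J$, put $a_{j,j+1}=1$, except that
$$a_{j_0-1,j_0}=t\equiv\epsilon^{\theta_*-1}\ell^{-2}.$$
All other entries are zero. Note that $r(a_{jj}P\chi_j)$ equals $1$ for the $m$ wells $B_i$ and is at most $\delta$ for the other labels.

For $z>\max_jr(a_{jj}P\chi_j)$ define the positive operators
$$Y_j(z)=P\chi_j(z-a_{jj}P\chi_j)^{-1},\qquad\mathcal Y(z)=Y_1(z)\cdots Y_J(z).$$
Solving $\mathbf M\phi=z\phi$ around the cycle shows that $z$ is an eigenvalue of $\mathbf M$ if and only if $1$ is an eigenvalue of $t\mathcal Y(z)$. The function $r(\mathcal Y(z))$ is continuous and nonincreasing, and it tends to $0$ as $z\to\infty$. By (F1),
$$\varrho(a,\chi)\ge z\iff t\,r(\mathcal Y(z))\ge1.\tag{16}$$
The same criterion applies to $a'$ and $a^{(\alpha)}$, with the corresponding entries. In all three cases, for $z\ge1$, the product of the last five factors is dominated by $P1_FG1_AG1_{F'}$. By (15) its norm is at most $\ell\epsilon$. The first $2m-1$ factors do not depend on $A$.

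For the $i$'th well, $z=1$ is a pole of $Y_{2i-1}$ of some order $d_i\ge1$. Thus $s^{d_i}Y_{2i-1}(1+s)$ converges in norm, as $s\downarrow0$, to a nonzero positive operator $E_i$. Let $d=\sum_id_i\ge m$. Choose $\kappa'$ with $\theta_*/m<\kappa'<\min\{\kappa,2\}$, and set
$$s=\epsilon^{\kappa'},\qquad z_0=1+s,\qquad z_1=1+2s,\qquad\xi=2d\ell.$$

**Step 2: Condition 1 of Lemma 5.1.** As $k\to\infty$,
$$\langle1,E_1P^kE_2\cdots P^kE_m1\rangle\to\prod_i\langle1,E_i1\rangle>0.$$
Fix $k\geq1$ for which the left side is positive. Choose $\sigma>0$ with $2\sigma\log(2/\delta)<m\kappa'-\theta_*$, and let $n=\lceil\sigma\ell\rceil$. Take $z=1+3s\le2$.

For each label with set $S$ we have $Y_j=\sum_{l\ge1}(\delta/z)^lP^l$. Keep only the term $l=k$ between consecutive wells, and the term $l=n-1$ on either side of $A$. This gives
$$\mathcal Y(z)\ge c_1(\delta/2)^{2n}\,Y_1P^kY_3\cdots P^kY_{2m-1}\,P1_FP^n1_AP^n1_{F'}$$
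for a constant $c_1>0$. By Lemma 5.2, the operator product on the right, multiplied by $(3s)^d/\epsilon$, converges in norm to $E_1P^kE_2\cdots P^kE_m\Pi$. This rank-one operator has positive spectral radius by the choice of $k$. By (F2), for some $c_2>0$,
$$t\,r(\mathcal Y(1+3s))\ge c_2\,t\epsilon(\delta/2)^{2n}s^{-d}\ge c_2\,\ell^{-2}(\delta/2)^{2n}\epsilon^{\theta_*-m\kappa'}\to\infty.$$
Hence (16) gives $\varrho(a,\chi)\ge1+3s>z_1$.

**Step 3: Condition 2.** We have
$$te^{-\xi}\,r(\mathcal Y(1+s))\le Ct\epsilon^{2d}s^{-d}\ell\epsilon\le C\epsilon^{\theta_*}/\ell<1.$$
Therefore $\varrho(a',\chi)<z_0$.

**Step 4: Condition 3.** If $\lambda_*=\infty$, then $t\le1$ and every entry of $a$ is at most $e^\eta$. Otherwise let $\alpha=1+\lambda_*$, so that $t^\alpha=\epsilon^{-1}\ell^{-2\alpha}$. For $a^{(\alpha)}$, the diagonal block of the $i$'th well has spectral radius $\beta_i^{\lambda_*}$. Fix $z$ with $\max_i\beta_i^{\lambda_*}<z<e^{\eta\lambda_*}$. The quantity that is compared with $1$ in (16) is then at most
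$$Ct^\alpha\ell\epsilon=C\ell^{1-2\alpha}\to0.$$
Thus $\varrho(a^{(\alpha)},\chi)<z<e^{\eta\lambda_*}$.

Lemma 5.1 now yields, for small $\epsilon$,
$$\mathcal W(A)\ge\frac1{2d\ell}\log\frac{1+2\epsilon^{\kappa'}}{1+\epsilon^{\kappa'}}\ge\epsilon^\kappa.\qquad∎$$

## 6. Properties of the Steady-State UQ Bounds

### 6.1. Reversible Alternatives

The extremal models carry a stationary current around a cycle. Under detailed balance the factor $m$ disappears, whatever the budget.

**Theorem 6.1.** *Let $Q\in\mathcal M^\Lambda(P)$ be reversible with respect to $\pi_Q$.*

1. *If $P$ is uniformly integrable and $0<\kappa<\theta_*$, then $\pi_Q(A)\le C\pi(A)^\kappa$, with $C$ independent of $Q$ and $A$.*
2. *If $\|P\|_{p\to p'}\le1$ for some $1<p<p'<\infty$, then for $\tau\ge0$ and $\lambda>0$ with $\Lambda(\lambda)<\infty$,*
$$\log E_{\pi_Q}[\tau]\le\frac1c\log E_\pi[\tau^c]+\frac{2p'}{p'-p}\,\frac{\Lambda(\lambda)}{1+\lambda},\qquad c=p\,\frac{1+\lambda}\lambda.\tag{17}$$

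**Proof.** Use Lemma 4.1 with $\theta=\bar\theta$. For bounded $\phi\ge0$, the Cauchy–Schwarz inequality gives
$$E_{\pi_Q}[\phi]^2\le E_{\mathbb Q}\big[\phi(X_n)e^{\theta(v_n-v_0)}\big]\,E_{\mathbb Q}\big[\phi(X_n)e^{\theta(v_0-v_n)}\big].$$
By reversibility, the last factor equals $E_{\mathbb Q}[\phi(X_0)e^{\theta(v_n-v_0)}]$, which is at most $e^{n\theta D}E_{\pi_Q}[\phi]$. Applying (8) to the first factor, we get
$$E_{\pi_Q}[\phi]\le e^{2n\theta D}E_{\pi_Q}\big[(P^n\phi^{1/\theta})^\theta\big].\tag{18}$$
For part 1, choose $\lambda$ with $\theta>\kappa$ and take $\phi=1_A$. Lemma 2.2 then gives (14) with $m=1$, and Step 5 of Section 4.2 applies.

For part 2, take $n=1$ and let $c'=p'/\theta$. Hypercontractivity and (18) give $N_c\le e^{2\theta D}N_{c'}$. Jensen's inequality gives $N_{c'}\le N_c^{p/p'}$. Since $N_c<\infty$ by Lemma 4.2, we obtain $\log N_c\le2\theta Dp'/(p'-p)$. Now let $D\downarrow\Lambda(\lambda)/\lambda$. ∎

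Inequality (17) is a steady-state version of (1) in which no constant depends on the dimension. Part 1 also explains the nonatomicity hypothesis in Theorem 3.1: every alternative to a birth–death baseline on $\mathbb N$ is reversible.

### 6.2. Necessity of Uniform Integrability

**Proposition 6.2.** *Let $P$ be reversible. Then $P$ is uniformly integrable if and only if, for every $\Lambda$, $\mathcal W(A)\to0$ as $\pi(A)\to0$.*

**Proof.** One direction follows from Theorem 3.1 and $\gamma_k\to\infty$. For the other, suppose $\omega(0+)>3c>0$. By self-adjointness there are unit vectors $f\ge0$, supported on sets $E$ of arbitrarily small measure, with $\|Pf\|_2\ge3c$. The set $A=E\cup\{Pf>c\}$ has measure at most $\pi(E)+\pi(E)^{1/2}/c$, and $P_A=1_AP1_A$ has norm at least $2c$.

Take $g\ne0$ in the spectral subspace of $P_A$ for $\{|z|\ge3c/2\}$, and put $\phi=\sum_{n\ge0}c^n|P_A^{-n}g|$. Then $\phi\in L^2$ vanishes outside $A$ and $P\phi\ge c\phi$. The kernel $Q(x,dy)=P(x,dy)\phi(y)/P\phi(x)$ has an invariant law $\pi_Q\propto\phi\,P\phi\,\pi$, for which $\pi_Q(A)=1$. Moreover,
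$$E_x^Q[L_n]\le c^{-2n}P^n\phi^2(x)/\phi^2(x)\qquad\pi_Q\text{-a.e.}$$
By Borel–Cantelli and Jensen's inequality, (5) holds with $\Lambda(\lambda)=2\lambda\log(1/c)$ for $\lambda\le1$ and $\Lambda=\infty$ otherwise. This $\Lambda$ does not depend on $A$. ∎

## 7. Applications

### 7.1. Stress Tests with Serial Dependence

Let the baseline draw independent samples from a nonatomic law $\pi$, and allow Markov alternatives. Then $\gamma(B)=-\log\pi(B)$, so $\gamma_k=\log k$. If $e^\eta$ is not an integer, Theorem 3.1 gives
$$\mathcal W(A)=\pi(A)^{\theta_*/\lfloor e^\eta\rfloor+o(1)}.\tag{19}$$
For the power-law family of [1], with parameter $r_0\in(0,1)$, one has $\theta_*=r_0$ and $\eta=\log r_0+1/r_0-1$. For the Gaussian family, $\theta_*=r_0^2$ and $\eta=\log r_0+(r_0^{-2}-1)/2$.

In [1], the lifetime $T$ of a battery is fitted by a gamma law of shape $5.38$, and the QoI is the failure rate $\tau=1/T$. Thus $\tau\in L^c(\pi)$ exactly when $c<5.38$. Under the power-law stress test with independent alternatives, (1) bounds the failure rate for all $r_0>1/5.38$.

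With Markov alternatives, the critical value is exactly $2/5.38$. Indeed, $\eta$ decreases in $r_0$, and at $r_0=2/5.38$ it equals $0.700\ldots\in(\log2,\log3)$. Apply the two parts of Theorem 3.1 with $m=2$, as in Corollary 3.2. The worst-case failure rate is finite for $r_0>2/5.38$ and infinite for $r_0<2/5.38$. At the value $r_0\approx0.70$ selected in [1] we have $m=1$, so serial dependence does not change the exponent there.

### 7.2. Diffusions and the Spectral Gap

Let the baseline be the diffusion $dX=-\nabla V(X)dt+\sqrt2\,dW$ on $\mathbb R^d$, with smooth $V$ and invariant law $\pi\propto e^{-V}$. Assume that its semigroup $P_t$ is compact on $L^2(\pi)$. Let $0=\mu_1<\mu_2\le\cdots$ be the eigenvalues of minus the generator, with orthonormal eigenfunctions $e_k$. The alternatives are the time-homogeneous Markov processes with a stationary law $\pi_Q\ll\pi$ whose path likelihood ratios satisfy (5) per unit time.

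**Corollary 7.1.** *Let $m=\#\{k:\mu_k\le\eta\}$. For each $0<\kappa<\theta_*/m$ there is a $C$ such that $\pi_Q(A)\le C\pi(A)^\kappa$ for all alternatives and all $A$. In particular, the static exponent is retained whenever the budget is below the spectral gap.*

**Proof.** By data processing, the time-$h$ skeleton of an alternative lies in $\mathcal M^{h\Lambda}(P_h)$. It therefore suffices to find an $h$ with $\gamma_{m+1}(P_h)>h\eta$.

Suppose there is none, and fix $\eta'\in(\eta,\mu_{m+1})$. For every $h$ there are then unit vectors $\phi^h_1,\dots,\phi^h_{m+1}$ with disjoint supports and $\langle\phi_i^h,P_h\phi_i^h\rangle\ge1-h\eta'$. Equivalently,
$$\sum_k\frac{1-e^{-h\mu_k}}h\langle\phi^h_i,e_k\rangle^2\le\eta'.$$
Since $\mu_k\to\infty$, these vectors converge in $L^2$ along a sequence $h\to0$. The limits $\phi_i$ are unit vectors with disjoint supports, and $\int|\nabla\phi_i|^2d\pi\le\eta'$ by Fatou's lemma. Their gradients also have disjoint supports, up to null sets. The min–max principle gives $\mu_{m+1}\le\eta'$, a contradiction. ∎

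## Appendix A. Proof of the Uniform Decay Estimate

Here we prove Lemma 4.3.

**Proof.** Let $h=\sum_k\rho^{-k}T^k1\geq1$, so that $Th\le\rho h$. From points where $h<\infty$, the kernel $T$ does not charge $\{h=\infty\}$. We may therefore set $T=0$ and $h=1$ on that null set. The aim is to replace $h$ by a function whose oscillation is bounded independently of $T$.

Let $u=\log h$ and let $\nu$ be its law under $\pi$. Fix $R$ with $C_0e^{-R}\le(1-\rho)/4$. For large $K$ define
$$g(s)=\int_{-\infty}^s\min\{1,K\nu([t-R,t+R])\}\,dt.$$
This function is nondecreasing and $1$-Lipschitz, and $0\le g\le2RK$. Suppose $s<s'$ and $\nu([s,s'])\ge1/K$. The integrand then dominates $\tilde\nu([t-R,t+R])$, where $\tilde\nu$ is $\nu$ conditioned on $[s,s']$. Fubini's theorem gives $g(s')-g(s)\ge\min\{R,s'-s\}$. Hence $\tilde h=e^{g(u)}$ satisfies
$$\frac{\tilde h(y)}{\tilde h(x)}\le\frac{h(y)}{h(x)}+e^{-R}+1_Z(x,y),\tag{A.1}$$
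where $Z=\{(x,y):u(y)<u(x),\ \nu([u(y),u(x)])<1/K\}$.

To estimate the probability of $Z$, let $F_\nu$ be the distribution function of $\nu$ and put
$$S_i=\{x:i-1\le KF_\nu(u(x))<i+1,\ \nu(\{u(x)\})<1/K\},\qquad i\in\mathbb Z.$$
Then $\pi(S_i)\le3/K$, each point lies in at most two of these sets, and $Z\subset\bigcup_iS_i\times S_i$. Therefore
$$\mathbb P((X_0,X_1)\in Z)\le\sum_i\langle1_{S_i},P1_{S_i}\rangle\le2\omega(3/K).$$
Let $Z_x$ be the section of $Z$ at $x$, and let $E=\{x:C_0P(x,Z_x)^\theta>(1-\rho)/4\}$. By Markov's inequality,
$$\pi(E)\le s_K\equiv2\omega(3/K)\big(4C_0/(1-\rho)\big)^{1/\theta},$$
and $s_K\to0$ as $K\to\infty$. Put $\rho_1=(1+\rho)/2$. Integrating (A.1) against $T(x,dy)$ gives
$$T\tilde h\le\rho_1\tilde h\ \text{ off }E,\qquad T\tilde h\le2C_0\tilde h\ \text{ on }E.\tag{A.2}$$

Choose $\xi\in(0,1)$, independently of $K$, with $\rho_2\equiv\rho_1^{1-\xi}(2C_0)^\xi<1$. Write $T^n1(x)$ as an integral over paths, and let $\mathcal N$ be the number of times $k<n$ with $X_k\in E$. By (A.2), the paths with $\mathcal N\le\xi n$ contribute at most $e^{2RK}\rho_2^n$. By iterating the first hypothesis of the lemma, the other paths contribute at most $C_0^n\,\mathbb P_x(\mathcal N>\xi n)^\theta$.

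Under $\mathbb P$, the probability of being in $E$ at $j$ specified times is at most $\|1_EP\|^j$. Hence $\mathbb P(\mathcal N>\xi n)\le2^n\omega(s_K)^{\xi n}$. The second contribution therefore exceeds $1/16$ only on a set of $\pi$-measure at most
$$(16C_0^n)^{1/\theta}\,2^n\,\omega(s_K)^{\xi n}.$$
Choose $K$ so that this is at most $e^{-Mn}$ for all $n\ge1$. Finally, choose $n_0$ with $e^{2RK}\rho_2^{n_0}\le1/16$. ∎

## Appendix B. Construction of the Alternative Models

Here we prove Lemma 5.1.

**Proof.** We first make the labels functions of the state, by a purification argument. Take an increasing sequence of finite partitions that generates the $\sigma$-algebra and on whose cells all $\chi_j$ are constant. Since $\pi$ is nonatomic, each cell can be split in the proportions $\chi_j$. This produces disjoint sets $C^N_j\subset\{\chi_j>0\}$ with $1_{C_j^N}\to\chi_j$ weak-$*$ in $L^\infty$.

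By polar decomposition, the compact block operator $(a_{ij}P)$ factors as $\mathbf K_1\mathbf K_2$ with both factors compact. Then
$$\mathbf K_2\,\mathrm{diag}(1_{C_j^N})\,\mathbf K_1\to\mathbf K_2\,\mathrm{diag}(\chi_j)\,\mathbf K_1\quad\text{in norm}.$$
By (F2), the associated spectral radii converge to $\varrho(a,\chi)$. The same holds for $a'$ and $a^{(\alpha)}$. The spectral hypotheses are strict inequalities, so we may assume that $\chi_j=1_{C_j}$ for disjoint sets $C_j$, with $C_{j_0}\subset A$.

By (F2), $\varrho=\varrho(a,\chi)>1$ is now the spectral radius of the scalar kernel
$$M=\sum_{i,j}a_{ij}1_{C_i}P1_{C_j}.$$
Define $M'$ and $M^{(\alpha)}$ from $a'$ and $a^{(\alpha)}$ in the same way. By (F1) there is a nonzero $\phi\ge0$ with $M\phi=\varrho\phi$. Let $C=\{\phi>0\}$. The operator $1_CM1_C$ also has spectral radius $\varrho$, so its adjoint has a corresponding eigenfunction $\psi\ge0$, supported in $C$. Normalize so that $\langle\psi,\phi\rangle=1$. By (F3), $\phi$ and $\psi$ lie in every $L^p$, $p<\infty$. Define
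$$Q(x,dy)=\frac{M(x,dy)\phi(y)}{\varrho\,\phi(x)},\qquad\pi_Q=\psi\phi\,\pi.$$
This formula for $Q$ is used at the points of $C$ where the eigenvalue equation holds, and $Q=P$ elsewhere. The measure $\pi_Q$ is invariant for $Q$.

Next we verify (5). With $\alpha=1+\lambda$,
$$E_x^Q[L_n^\lambda]\le\varrho^{-n\alpha}\phi(x)^{-\alpha}(M^{(\alpha)})^n\phi^\alpha(x)\qquad\pi_Q\text{-a.e.}$$
By (F4), the growth rate is at most $\log r(M^{(\alpha)})-\alpha\log\varrho$. The corresponding moment for the stationary path laws is at most $\varrho^{-n\alpha}\langle\psi^\alpha,(M^{(\alpha)})^n\phi^\alpha\rangle$, so its growth rate obeys the same bound.

If all $a_{ij}\le e^\eta$, then $M^{(\alpha)}\le e^{\eta\lambda}M$ and the rate is at most $\eta\lambda$ for every $\lambda$. In the other case of condition 3, the rate at $\lambda_*$ is at most $\eta\lambda_*$. Jensen's inequality then gives the bound $\eta\lambda$ for $\lambda\le\lambda_*$, and there is no constraint beyond $\lambda_*$. Since $\eta\lambda\le\Lambda(\lambda)$, we conclude that $Q\in\mathcal M^\Lambda(P)$.

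Finally, Jensen's inequality gives
$$e^{-n\xi\pi_Q(C_{j_0})}\le E_{\mathbb Q}\Big[\exp\Big(-\xi\sum_{k=1}^n1_{C_{j_0}}(X_k)\Big)\Big]\le\varrho^{-n}\langle\psi,(M')^n\phi\rangle.$$
Take $n$'th roots, let $n\to\infty$, and use $\varrho>z_1$ and $r(M')<z_0$. This yields $\xi\,\pi_Q(A)\ge\log(z_1/z_0)$. ∎
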